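\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Saturation Width of Norm-Regularized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $\ell_{p,q}$ group norm we determine, up to one logarithmic factor, the width at which ReLU networks of arbitrary depth and output dimension attain their infinite-width optimum on $m$ examples. It is $m^{3/2}$ for overall $\ell_1$ regularization. On the line $1/p+1/q=1$, which contains weight decay, it is finite exactly when $q$ is an even integer.
\end{abstract}

\noindent\textbf{Keywords:} feed-forward networks, group norms, representer theorems, feature sharing

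\section{Introduction}

A bound on the norm of the weights can take the place of a bound on the size of a network. Neyshabur, Tomioka and Srebro \cite{nts} studied this for the group norms, which apply $\ell_p$ to the weights entering each unit and $\ell_q$ across units. They obtained width-independent generalization bounds when $1/p+1/q\ge1$, and showed that none hold for deep networks otherwise. In this range one can offer the learner infinitely many units and let the regularizer decide how many to use.

How many will it use? On $m$ examples the activations of a layer span at most $m$ dimensions, so $m$ of its units already carry all of its information. Further units can still lower the norm, by serving a few consumers in the next layer especially well. Does the regularizer eventually make the consumers share a pool whose size depends only on $m$, however deep the network is and however many tasks it performs? For which norms does this happen, and how large is the pool?

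We call the worst-case size of the pool the \emph{saturation width}, and we find it for all $p$ and $q$. In the interior of the range, $1/p+1/q>1$, it is
\[
m^{1+q[1/p-1/2]_+}
\]
up to a logarithmic factor, and every minimizer obeys the upper bound. On the boundary $1/p+1/q=1$ it is of order $m^q$ if $q$ is an even integer. At every other point of the boundary it is infinite, already for two examples. Section~\ref{sec:group} presents these results. Section~\ref{sec:special} specializes them to per-unit and overall regularization and to networks with a single output.

Earlier work answers the question for weight decay, $p=q=2$. Jacot et al.\ \cite{jacot} showed that $m(m+1)$ units per layer suffice and that $m^2/4$ can be necessary. Shenouda et al.\ \cite{shenouda} refined the upper bound in terms of ranks, and Ongie and Parhi \cite{ongie} give a function-space treatment. For one hidden layer with an $\ell_1$ penalty on a single output unit, $m+1$ units suffice \cite{rosset,bach}. There are also representer theorems for deep variation norms \cite{parhi,bartolucci,nn26}, and sparsity results for shallow networks under $\ell_p$ penalties with $p<1$ \cite{nn25}. For other group norms, the usual Carath\'eodory argument allows order $mK$ units in a layer that feeds $K$ units, and this compounds exponentially with the depth. We know of no earlier depth-independent bound on the width of an exact optimum under the plain $\ell_1$ penalty. Our tools come from convex geometry and are credited where they are used.

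\section{Preliminaries: Optimal Networks on a Sample}

We use the layered networks of \cite{nts}, with any number of outputs:
\[
f_W(x)=W_d[W_{d-1}[\cdots[W_1x]_+\cdots]_+]_+,\qquad
\gamma_{p,q}(W)=\prod_{k=1}^d\norm{W_k}_{p,q}.
\]
Here $d\ge2$, $1\le p,q\le\infty$, and $\norm{\cdot}_{p,q}$ is the $\ell_q$ norm of the $\ell_p$ norms of the rows. We write $p^*$ for the exponent dual to $p$, so the interior is $q<p^*$ and the boundary is $q=p^*$. The letters $c,C$ denote positive constants that depend only on $p,q$ and may change from line to line.

A sample of size $m$ is a pair of matrices $X,Y$ whose $m$ columns are the inputs and the labels. We ignore the trivial case $Y=0$. Let $\gamma^{d,H}_{p,q}(X,Y)$ be the least value of $\gamma_{p,q}(W)$ over depth-$d$ networks with at most $H$ units per hidden layer and $f_W(X)=Y$. When finite, it is attained, by balancing the layers and compactness. Let $\gamma^{d,\infty}_{p,q}=\inf_H\gamma^{d,H}_{p,q}$. The \emph{saturation width} is
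\[
H_{p,q}(m)=\min\{H\in\mathbb N:\ \gamma^{d,H}_{p,q}(X,Y)=\gamma^{d,\infty}_{p,q}(X,Y)\text{ for all $d$ and all samples of size $m$}\},
\]
with $\min\emptyset=\infty$. The input and output dimensions are unrestricted.

A network is \emph{optimal} if no network with the same architecture and the same outputs on $X$ has smaller $\gamma_{p,q}$. A unit is \emph{active} if its incoming weights are not all zero. For $q<\infty$ and $\lambda>0$, any minimizer of an empirical loss plus $\lambda\sum_k\norm{W_k}_{p,q}^q$ is optimal, by the balancing argument of \cite{nts}. Our upper bounds therefore apply to regularized training with any loss.

We identify a unit with its vector of activations $h\in\R^m$. The pre-activations that a row of norm at most one can form from units $h_1,\dots,h_N$ make up the convex body
\begin{equation}\label{eq:Z}
Z(h)=\Bigl\{\sum_aw_ah_a:\norm{w}_p\le1\Bigr\},\qquad
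\max_{z\in Z(h)}\ip{z}{u}=\norm{(\ip{h_a}{u})_a}_{p^*}.
\end{equation}

\paragraph{Exchanges.}
Suppose that $q<p^*$, and fix a hidden layer $k$ of an optimal network. Discard its inactive units and scale $W_k$ and $W_{k+1}$ to have norm one, which only rescales $Y$. Index the remaining units by $a\le N$, and let $\omega_a$ be the $q$th power of the $\ell_p$ norm of the weights entering $a$. Let $w_1,\dots,w_K$ be the nonzero rows of $W_{k+1}$.

Suppose we scale unit $a$ by $t_a\ge0$ and choose new rows with $\sum_aw'_{ba}t_ah_a=\sum_aw_{ba}h_a$. The outputs on the sample do not change. By optimality the $q$th powers of the two new layer norms have product at least one, and so their sum is at least two:
\begin{equation}\label{eq:exchange}
\sum_a\omega_a(t_a^q-1)+\sum_b\bigl(\norm{w'_b}_p^q-\norm{w_b}_p^q\bigr)\ge0.
\end{equation}
Scaling one unit by $t$ and its outgoing weights by $1/t$, and differentiating at $t=1$, gives
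\begin{equation}\label{eq:balance}
\omega_a=\sum_b\norm{w_b}_p^{q-p}\,|w_{ba}|^p.
\end{equation}

\paragraph{Euclidean inputs.}
For all $p$, $m$ and $\eta>0$ there is a matrix $X$ with
$\norm{u}_2\le\norm{Xu}_{p^*}\le(1+\eta)\norm{u}_2$ on $\R^m$.
Its rows are a suitably scaled, fine discretization of the uniform measure on the sphere. We call such inputs \emph{$\eta$-Euclidean}. By \eqref{eq:Z}, first-layer units then have two properties.
\begin{itemize}
\item[(E1)] A unit with incoming weights $w$ has a pre-activation, and hence an activation, of Euclidean norm at most $(1+\eta)\norm{w}_p$.
\item[(E2)] Every $v\in\R^m$ is the pre-activation of a unit with $\norm{w}_p\le\norm{v}_2$.
\end{itemize}

\section{Width under Group Norm Regularization}\label{sec:group}

From now on, for $q<p^*$,
\[
\alpha=1+q\Bigl[\frac1p-\frac12\Bigr]_+.
\]

\begin{theorem}\label{thm:main}
Let $1\le p,q\le\infty$ and $m\ge2$.
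\begin{enumerate}
\item If $1/p+1/q>1$, then $c\,m^\alpha\le H_{p,q}(m)\le C\,m^\alpha\log m$. For $p\ge2$ the logarithm can be omitted.
\item If $1/p+1/q=1$ and $q$ is an even integer, then
$\lfloor m/q\rfloor^q\le H_{p,q}(m)\le\binom{m+q-1}{q}$.
\item In all other cases $H_{p,q}(m)=\infty$.
\end{enumerate}
\end{theorem}

The case $1/p+1/q<1$ follows from the duplication of units in \cite{nts}. Averaging $n$ copies of a unit fits $x=y=1$ with norm $n^{1/p+1/q-1}$, so the infimum is zero and is not attained. The next three subsections treat the remaining cases.

\subsection{Upper Bounds in the Interior}

Our main upper bound also tracks the size of the next layer.

\begin{theorem}\label{thm:upper}
Let $1\le p<2$ and $q<p^*$. Consider a hidden layer of an optimal network on $m$ examples, followed by a layer with $K$ active units. With $\Lambda=\min\{m,K^{1/\alpha}\}$, its number of active units satisfies
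\[
N\le C\,m\,\Lambda^{\alpha-1}\log(2\Lambda).
\]
In particular, $N\le Cm^\alpha\log(2m)$ and $N\le CmK^{1-1/\alpha}\log(2m)$.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose first that all units have the same cost $\omega_a$. Delete a random half of them, scale the survivors by $2^{1/p^*}$, and scale their outgoing weights by $2^{1/p}$. In expectation this preserves each pre-activation in the next layer and the $p$th power of each row norm. It multiplies the expected cost of the units by $2^{q/p^*-1}<1$.

The resulting errors have to be corrected exactly. For this we keep $2m$ units in terms of which every other unit has a coefficient vector of Euclidean norm at most one. Enlarging them by a factor $Cm^{1/p-1/2}$ makes the corrections cheap, and costs as much as $Cm^\alpha$ ordinary units. With many more units than that, the exchange would lower the norm. When $K$ is small, we exempt the largest weights of each row. The remaining errors partly cancel, and less enlargement is needed.

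In general the costs $\omega_a$ range over arbitrarily many scales. We use the same $2m$ units at all scales, chosen so that each is charged substantially at only $O(\log 2\Lambda)$ of them. Appendix~\ref{app:upper} gives the complete proof.
\end{proof}

For $p\ge2$ the norm is twice differentiable and an infinitesimal exchange is enough. Second-order conditions are a familiar source of sparsity in concave regression \cite{chen}.

\begin{theorem}\label{thm:smooth}
Let $p\ge2$, $q<p^*$ and $r=(1/p+1/q)^{-1}<1$. Every hidden layer of an optimal network has at most $\frac{p-r}{1-r}\,m$ active units.
\end{theorem}

\begin{proof}
Give $\R^K$ the norm $\norm{e}=(\sum_b\norm{w_b}_p^{q-p}|e_b|^p)^{1/p}$. By \eqref{eq:balance}, the column of weights leaving unit $a$ is $\omega_a^{1/p}u_a$ with $\norm{u_a}=1$. Let
\[
V=\Bigl\{\xi\in\R^N:\sum_a\xi_a\,\omega_a^{1/p-1/2}h_a=0\Bigr\},
\]
so $\dim V\ge N-m$. Fix $\xi\in V$ and a unit $a_0$. For small $\epsilon$ put $u'_a=u_a+\epsilon\,\xi_a\omega_a^{-1/2}u_{a_0}$. Scale unit $a$ by $t_a=\norm{u'_a}^{r/q}$ and give it the outgoing column $\omega_a^{1/p}u'_a/t_a$. This preserves the next layer's pre-activations, because $\xi\in V$.

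The $p$th power of the norm of the new column is $\omega_a\norm{u'_a}^r$. Since $q\le p$, concavity of $x\mapsto x^{q/p}$ bounds the left side of \eqref{eq:exchange} from above by
\[
(1+q/p)\sum_a\omega_a\bigl(\norm{u'_a}^r-1\bigr).
\]
Thus $\sum_a\omega_a\norm{u'_a}^r$ has a minimum at $\epsilon=0$. The term $a_0$ has second derivative $r(r-1)\xi_{a_0}^2$ there. For any other $a$, H\"older's inequality bounds the second derivative of $\omega_a\norm{u'_a}^p$ by $p(p-1)\xi_a^2$. As $x\mapsto x^{r/p}$ is concave, that of $\omega_a\norm{u'_a}^r$ is at most $r(p-1)\xi_a^2$. The total is nonnegative, so
\[
(p-r)\,\xi_{a_0}^2\le(p-1)\norm{\xi}_2^2.
\]
Hence each diagonal entry of the orthogonal projection onto $V$ is at most $\frac{p-1}{p-r}$. Taking the trace gives $N-m\le\frac{p-1}{p-r}N$.
\end{proof}

Both proofs use only the positive homogeneity of the activation, and $m$ can be replaced by the rank of the layer's activations. Applying them to a minimizer at each finite width gives the upper bounds in part 1 of Theorem~\ref{thm:main}.

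\subsection{Tightness}

For $p\ge2$ the sample $X=Y=I_m$ needs $m$ units because of its rank, and this matches Theorem~\ref{thm:smooth}. For $p<2$ the superlinear number of units is needed even to come within a constant factor of the optimum.

\begin{theorem}\label{thm:lower}
Let $1\le p<2$ and $q<p^*$, let $m$ be sufficiently large, and let $K\ge m^{\alpha/2}$. There is a sample of size $m$ with $K$ outputs and $\gamma^{2,\infty}_{p,q}(X,Y)<\infty$ on which every two-layer interpolant of norm at most $2\gamma^{2,\infty}_{p,q}(X,Y)$ has width at least
\[
c\,m^\alpha\quad\text{if }K\ge m^\alpha,
\qquad\qquad
c\,mK^{1-1/\alpha}/\log m\quad\text{if }K<m^\alpha.
\]
\end{theorem}

\begin{proof}[Proof sketch]
For the first bound, take Euclidean inputs and about $cm^\alpha$ independent random tasks. Giving each task two private units bounds the optimal norm. A competitor of comparable norm can afford only a few large units. Once its hidden layer is fixed, it can therefore fit a random task only with probability $2^{-m}$. A narrow hidden layer has too few essentially different choices to make up for this. For the second bound we restrict the inputs so that each unit has fewer degrees of freedom and each task needs many private units. Appendix~\ref{app:lower} gives the complete proof.
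\end{proof}

\subsection{The Boundary}

Now let $q=p^*<\infty$. By \eqref{eq:Z}, what a layer offers to the next one is determined by the function
\[
P_h(u)=\sum_a|\ip{h_a}{u}|^q.
\]
For even $q$ these functions lie in a finite-dimensional space of polynomials, and for other $q$ they do not. This distinction is classical in the study of isometric embeddings into $L_q$ \cite{neyman,reznick}. To turn it into lower bounds on width, we need labels that force an optimal network to reproduce a prescribed $P_h$.

\begin{lemma}\label{lem:plant}
Let $q=p^*<\infty$ and $h_1,\dots,h_N\in\R^m_+$. Suppose that $P_h\ne P_{h'}$ for all $h'_1,\dots,h'_n\in\R^m_+$. Then $H_{p,q}(m)>n$.
\end{lemma}

\begin{proof}
Normalize so that $\sum_a\norm{h_a}_2^q=1$, and write $P=P_h$. Let $\mathcal P$ be the set of functions $P_{h'}$ given by $n$ nonnegative vectors with $\sum_a\norm{h'_a}_2^q\le1$. On the unit sphere this is a compact family of continuous functions with values in $[0,1]$, and it does not contain $P$. Integrating against the uniform probability measure, and using its rotation invariance,
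\[
\delta:=\min_{P'\in\mathcal P}\int(P-P')^2>0,
\qquad
I:=\int P\ \ge\int P'\quad\text{for all }P'\in\mathcal P.
\]
Fix $\eta>0$. By compactness there are unit vectors $u_1,\dots,u_K$ whose empirical average is within $\eta$ of the integral for $P$, for every $P'$ and for every $(P-P')^2$. For each $b$, the equality case of H\"older's inequality gives a row $w_b$ such that $y_b=\sum_aw_{ba}h_a$ satisfies
\[
\norm{w_b}_p=P(u_b)^{1/q},\qquad \ip{y_b}{u_b}=P(u_b)^{2/q}.
\]
Let $X$ be $\eta$-Euclidean and let $Y$ have rows $y_b$. By (E2),
\[
\gamma^{2,N}_{p,q}(X,Y)^q\le\sum_bP(u_b)\le K(I+\eta).
\]

Take any two-layer interpolant $W'$ of width $n$, scaled so that $\norm{W'_1}_{p,q}=1/(1+\eta)$. By (E1) its hidden layer defines some $P'\in\mathcal P$. H\"older's inequality gives $P(u_b)^2\le\norm{w'_b}_p^q\,P'(u_b)$. Since $P^2/P'=2P-P'+(P-P')^2/P'$ and $P'\le1$,
\[
\norm{w'_b}_p^q\ge\bigl(2P-P'+(P-P')^2\bigr)(u_b).
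\]
This also holds when $P'(u_b)=0$, for then $P(u_b)=0$. Summing over $b$,
\[
\gamma_{p,q}(W')^q\ge(1+\eta)^{-q}K(I+\delta-4\eta),
\]
which exceeds $K(I+\eta)$ when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} on the boundary]
\emph{Even $q$, upper bound.} Consider a hidden layer of any interpolant, with activations $h_a$ and with $\omega_a$ the $q$th powers of the incoming norms. Minimize $\sum_a\tau_a\omega_a$ over $\tau\ge0$ subject to the polynomial identity
\[
\sum_a\tau_a\ip{h_a}{u}^q=P_h(u).
\]
This linear program has $\binom{m+q-1}{q}$ equality constraints, so some optimal $\tau$ has at most that many nonzero entries. Scale unit $a$ by $\tau_a^{1/q}$, deleting it if $\tau_a=0$. The norm of the layer does not increase, since $\tau\equiv1$ is feasible. By \eqref{eq:Z} the body $Z(h)$ is unchanged, so each pre-activation of the next layer can be formed by a row of no larger norm. Repeat this for every hidden layer.

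\emph{Even $q$, lower bound.} We may assume $m\ge q$. Take $q$ disjoint blocks of $\lfloor m/q\rfloor$ coordinates, and let
\[
P(u)=\sum(u_{i_1}+\dots+u_{i_q})^q,
\]
summed over all choices of one index from each block. Suppose $P=P_{h'}$ with all $h'_a\ge0$, so that no monomials cancel. No monomial of $P$ contains two different variables from one block. Hence each $h'_a$ has at most one nonzero coordinate per block, and produces at most one of the $\lfloor m/q\rfloor^q$ monomials $u_{i_1}\cdots u_{i_q}$. Lemma~\ref{lem:plant} gives the bound. For $q=2$ this polynomial is the bipartite example of \cite{drew,jacot}.

\emph{Other finite $q$.} Take $N$ pairwise non-parallel vectors $h_a\in\R^2_+$. The function $|x|^q$ is not infinitely differentiable at zero. So, away from the origin, $P_h$ fails to be smooth exactly on the $N$ lines $h_a^\perp$. A sum of fewer terms is singular on fewer lines. Lemma~\ref{lem:plant} gives $H_{p,q}(2)\ge N$ for every $N$.

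\emph{The endpoint $p=1$, $q=\infty$.} Let the rows of $X=Y$ be $N$ distinct unit vectors in $\R^2_+$. The weights $W_1=W_2=I_N$ have norm one. Scale any two-layer interpolant of norm at most one so that $\norm{W_1}_{1,\infty}=1$. Its activations lie in the unit disc, and every row of $Y$ lies in their symmetric convex hull. By strict convexity of the disc, every row of $Y$ is itself an activation. Again $H_{p,q}(2)\ge N$.

Appending zero examples extends the last two cases to all $m\ge2$.
\end{proof}

For $p>1$, the sparsification theory of subspaces of $L_{p^*}$ \cite{blm,talagrand} approximates $Z(h)$ to any fixed accuracy with $m^{\max\{1,p^*/2\}}$ units, up to logarithms. Theorem~\ref{thm:main} shows how exact optimality departs from this. For $1<p<2$ the exponent $\alpha$ stays below $p^*/2$ and tends to it as $q$ increases to $p^*$. At $q=p^*$ the exponent either doubles or becomes infinite.

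\section{Per-Unit and Overall Regularization}\label{sec:special}

\paragraph{Sharing.}
It was observed in \cite{nts} that per-unit regularization, $q=\infty$, always admits a tree of optimal norm, and so never rewards sharing. Theorem~\ref{thm:main} identifies the norms that enforce it. In the interior, every optimal network serves any number of tasks from polynomially many units per layer. On the boundary, a pool of bounded size suffices only for $p=2,\frac43,\frac65,\frac87,\dots$. In particular, the finite width of weight decay is lost under arbitrarily small changes of $p$ along the boundary.

\paragraph{Overall regularization.}
For $q=p<2$ we have $\alpha=2-p/2$.

\begin{corollary}
Under the overall $\ell_p$ norm, the saturation width is $m^{2-p/2}$ up to a logarithmic factor for $1\le p<2$. It is $\Theta(m^2)$ for $p=2$, and infinite for $p>2$.
\end{corollary}

The exponent decreases from $3/2$ towards $1$ as $p$ increases, and then jumps to $2$. Although $\ell_1$ is the usual choice for sparse weights, it has the largest saturation width among the overall norms with $p<2$.

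\paragraph{A single output.}
The networks of \cite{nts} have one output. Starting from $K=1$ and applying the bound $N\le Cm\log(2m)\,K^{1-1/\alpha}$ to successive layers gives the following.

\begin{corollary}\label{cor:scalar}
Let $1\le p<2$ and $q<p^*$. In an optimal network with one output, the $j$th hidden layer from the top has at most $(Cm\log 2m)^{\alpha_j}$ active units, where $\alpha_j=\alpha\bigl(1-(1-1/\alpha)^j\bigr)$.
\end{corollary}

For overall $\ell_1$ regularization the exponents are $1,\frac43,\frac{13}{9},\dots$, with limit $\frac32$. The Carath\'eodory argument gives $1,2,3,\dots$.

\section{Summary and Open Issues}

We determined which group norms confine an optimal network to a width that depends only on the sample size, and found the exponent in every such case. They are the norms with $1/p+1/q>1$, together with a discrete set of boundary points that includes weight decay.

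For $p<2$ in the interior, a factor $\log m$ separates our bounds on $H_{p,q}(m)$. It comes from units of very different norms, and we do not know whether it is necessary. Our upper bounds hold for every depth and output dimension, but our lower bounds use two layers and many outputs. It remains open whether a deep network with one output can be forced to attain the exponents of Corollary~\ref{cor:scalar}. It is also open whether such a network can need superpolynomial width on the boundary when $q$ is finite and not an even integer.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Random halving is a standard way to approximate subspaces of $L_1$ \cite{talagrand}. We combine it with an exact correction of the error, for which we need two lemmas.

\subsection{Two Lemmas}

The first is the existence of volumetric spanners \cite{hazan}. We include the determinant argument, as in \cite{bhaskara}.

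\begin{lemma}\label{lem:spanner}
For any $v_1,\dots,v_N\in\R^m$ there are indices $a_1,\dots,a_{2m}$, possibly repeated, such that every $v_a$ equals $\sum_j\xi_{aj}v_{a_j}$ for some $\xi_a$ with $\norm{\xi_a}_2\le1$.
\end{lemma}

\begin{proof}
Work in the span of the vectors, and choose the indices to maximize the determinant of $G=\sum_jv_{a_j}v_{a_j}^\top$. Put $\ell_{ab}=v_a^\top G^{-1}v_b$. Since $\sum_j\ell_{a_ja_j}\le m$, some chosen index $b$ has $\ell_{bb}\le1/2$. Replacing it by $a$ multiplies the determinant by $(1+\ell_{aa})(1-\ell_{bb})+\ell_{ab}^2$. This is at most one, so $\ell_{aa}\le1$. The coefficients $\xi_{aj}=\ell_{aa_j}$ represent $v_a$ and have $\norm{\xi_a}_2^2=\ell_{aa}$.
\end{proof}

The second lets an exchange use extra copies of existing units without enlarging the architecture.

\begin{lemma}\label{lem:copies}
Let $q'\in[q,p^*]$ be finite. Suppose that the new rows in an exchange may also use copies $T_jh_{a_j}$, with $T_j>0$, of units that have $t_{a_j}=1$. Then \eqref{eq:exchange} holds after adding $\sum_j\omega_{a_j}\min\{T_j^q,T_j^{q'}\}$ to its left side.
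\end{lemma}

\begin{proof}
Consider one unit together with its copies, with vector of scales $\mathbf T=(1,T_j,\dots)$. Merge them into one unit of scale $\norm{\mathbf T}_{p^*}$. A row that put weights $v$ on them now uses the weight $\ip{v}{\mathbf T}/\norm{\mathbf T}_{p^*}$. Its absolute value is at most $\norm{v}_p$, so no row norm increases. The function $x\mapsto(1+x)^{q/q'}-1$ is subadditive on $x\ge0$ and is at most $\min\{x^{q/q'},x\}$. Hence
\[
\norm{\mathbf T}_{p^*}^q-1\le\norm{\mathbf T}_{q'}^q-1\le\sum_j\min\{T_j^q,T_j^{q'}\},
\]
where the sum is over the copies of this unit. Apply \eqref{eq:exchange} to the merged network.
\end{proof}

\subsection{The Exchange}

Let $L\ge1$ be a constant, to be fixed at the end in terms of $p,q$. Until then, no constant $C$ depends on $L$. Set
\[
\beta=\frac1p-\frac12,\qquad
\zeta=\frac{\min\{1,p^*-q\}}{2\log_2(2\Lambda)},\qquad
\theta=q+\zeta,\qquad q'=q+2\zeta,\qquad T=L\Lambda^\beta.
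\]
Then $q'\le\min\{q+1,p^*\}$. Since $q\beta=\alpha-1$ and $\Lambda^{\beta\zeta}\le2$,
\begin{equation}\label{eq:T}
T^\theta\le2L^{q+1}\Lambda^{\alpha-1}.
\end{equation}
Apply Lemma~\ref{lem:spanner} to the vectors $v_a=\omega_a^{-1/\theta}h_a$. Partition the units other than $a_1,\dots,a_{2m}$ into the sets
\[
A_i=\{a:2^{i-1}<\omega_a\le2^i\},\qquad i\in\mathbb Z.
\]
Define
\[
x_{ij}=T\,(2^i/\omega_{a_j})^{1/\theta},\qquad
\rho_{ij}=\min\{x_{ij},1/x_{ij}\}^{\zeta/(q+2)},\qquad
m_i=\sum_{j=1}^{2m}\rho_{ij}\in(0,2m].
\]
For fixed $j$, the numbers $x_{ij}$ form a geometric sequence of ratio $2^{1/\theta}$. Therefore $\sum_i\rho_{ij}\le C/\zeta$, and
\begin{equation}\label{eq:summi}
\sum_im_i\le Cm\log(2\Lambda).
\end{equation}
We will bound $|A_i|$ by a constant times $\Lambda^{\alpha-1}m_i$. For each $i$ we use a separate exchange, always applied to the original network. Fix $i$ and drop it from $x_{ij}$ and $\rho_{ij}$.

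\paragraph{Adding the copies.}
Add the copies $g_j=T_jh_{a_j}$ with $T_j=x_j\rho_j^{-\beta}$. Since $\rho_j\le1$,
\[
\min\{T_j^q,T_j^{q'}\}
\le\rho_j^{-\beta(q+1)}x_j^\theta\min\{x_j^{-\zeta},x_j^{\zeta}\}
=\rho_j^{\,q+2-\beta(q+1)}x_j^\theta\le\rho_jx_j^\theta.
\]
Also $\omega_{a_j}x_j^\theta=2^iT^\theta$, so the term added in Lemma~\ref{lem:copies} is at most
\begin{equation}\label{eq:copycost}
2^iT^\theta m_i.
\end{equation}
Let $\Delta=T^{-1}\operatorname{diag}(\rho_j^\beta)$. For $a\in A_i$ put $\xi'_a=(\omega_a/2^i)^{1/\theta}\xi_a$. As $g_j=T2^{i/\theta}\rho_j^{-\beta}v_{a_j}$,
\begin{equation}\label{eq:repair}
h_a=\sum_j(\Delta\xi'_a)_j\,g_j,\qquad\norm{\xi'_a}_2\le1.
\end{equation}
Let $k=\lceil m_i/(2\Lambda)\rceil\ge1$. H\"older's inequality with $1/p=\beta+1/2$ gives, for every $u\in\R^{2m}$,
\begin{equation}\label{eq:Delta}
\norm{\Delta u}_p\le\frac{m_i^\beta}{T}\norm{u}_2\le\frac{2k^\beta}{L}\norm{u}_2.
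\end{equation}

\paragraph{Halving the units.}
For each of the $K$ rows, exempt the $k-1$ units of $A_i$ on which it has the largest absolute weights, or all of $A_i$ if there are fewer. Let $A\subseteq A_i$ be the set of units that no row exempts. If $\Lambda=m$, then $k=1$ and $A=A_i$. Otherwise $K=\Lambda^\alpha$ and $k-1\le m_i/\Lambda$. In both cases
\begin{equation}\label{eq:exempt}
|A|\ge|A_i|-\Lambda^{\alpha-1}m_i.
\end{equation}
Draw independent uniform signs $\epsilon_a$ for $a\in A$. Set $t_a=2^{1/p^*}$ if $\epsilon_a=1$ and $t_a=0$ if $\epsilon_a=-1$. Outside $A$ set $t_a=1$. With $\nu=1-2^{q/p^*-1}>0$,
\begin{equation}\label{eq:gain}
\E\sum_a\omega_a(t_a^q-1)=-\nu\sum_{a\in A}\omega_a\le-\nu\,2^{i-1}|A|.
\end{equation}

\paragraph{Correcting a row.}
Consider one row $w$, scaled for now so that $\norm{w}_p=1$. Let $S=\sum_{a\in A_i}|w_a|^p\le1$. The exemptions ensure that $|w_a|^p\le S/k$ on $A$, and hence
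\begin{equation}\label{eq:flat}
\Bigl(\sum_{a\in A}w_a^2\Bigr)^{1/2}\le S^{1/p}k^{-\beta}.
\end{equation}
Let $B=\{a\in A:|w_a|^p>1/L\}$, so $|B|\le L$. The new row $w'$ keeps its weights outside $A$. It puts weight $2^{1/p}w_a$ on each $a\in A\setminus B$ with $\epsilon_a=1$, and weight zero on the rest of $A$. On the copies it puts the weights $\Delta u$, where
\[
u=\sum_{a\in B}w_a\xi'_a-\sum_{a\in A\setminus B}\epsilon_aw_a\xi'_a.
\]
For $a\in A\setminus B$ we have $t_aw'_a=(1+\epsilon_a)w_a$. So by \eqref{eq:repair} the pre-activation is preserved exactly, for every choice of signs. Moreover,
\[
\norm{w'}_p^p\le1+U+V,\qquad
U=\sum_{a\in A\setminus B}\epsilon_a|w_a|^p,\qquad V=\norm{\Delta u}_p^p.
\]
Here $|U|\le1$, $\E U=0$ and $\E U^2\le S/L$.

To bound $V$ we use the Khintchine--Kahane inequality: for Euclidean vectors $z_a$ and $s\ge1$,
\[
\Bigl(\E\bigl\lVert\textstyle\sum_a\epsilon_az_a\bigr\rVert_2^s\Bigr)^{1/s}\le\sqrt s\,\Bigl(\textstyle\sum_a\norm{z_a}_2^2\Bigr)^{1/2}.
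\]
Together with Cauchy--Schwarz on $B$ and \eqref{eq:flat}, it gives
$(\E\norm{u}_2^s)^{1/s}\le(\sqrt L+\sqrt s)S^{1/p}k^{-\beta}$. By \eqref{eq:Delta},
\[
(\E\norm{\Delta u}_p^s)^{1/s}\le4\sqrt{s/L}\;S^{1/p}.
\]
Taking $s=p$ and $s=\max\{p,q\}$ shows that $\E V$ and $\E V^{\max\{1,q/p\}}$ are at most $CS/\sqrt L$.

For $|U|\le1$ and $V\ge0$,
\[
(1+U+V)^{q/p}\le1+\tfrac qp\,U+C\bigl(U^2+V+V^{\max\{1,q/p\}}\bigr).
\]
For $q\le p$ this follows from concavity. For $q>p$ it follows from the mean value theorem in $V$ and the bound $(1+U)^{q/p}\le1+\frac qpU+CU^2$ on $[-1,1]$. Thus
\[
\E\norm{w'}_p^q\le1+C_1S/\sqrt L,
\]
where $C_1$ depends only on $p,q$. Undoing the scaling, summing over the rows and using \eqref{eq:balance},
\begin{equation}\label{eq:loss}
\E\sum_b\bigl(\norm{w'_b}_p^q-\norm{w_b}_p^q\bigr)
\le\frac{C_1}{\sqrt L}\sum_{a\in A_i}\omega_a\le\frac{C_1}{\sqrt L}\,2^i|A_i|.
\end{equation}

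\paragraph{Conclusion.}
Lemma~\ref{lem:copies} applies for every choice of signs. Take expectations, insert \eqref{eq:copycost}, \eqref{eq:gain} and \eqref{eq:loss}, and divide by $2^i$:
\[
\frac\nu2|A|\le T^\theta m_i+\frac{C_1}{\sqrt L}|A_i|.
\]
Fix $L$ so that $C_1/\sqrt L\le\nu/4$. Then \eqref{eq:exempt} and \eqref{eq:T} give $|A_i|\le C\Lambda^{\alpha-1}m_i$. By \eqref{eq:summi},
\[
N\le2m+\sum_i|A_i|\le Cm\Lambda^{\alpha-1}\log(2\Lambda).
\]
This proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Random Tasks}

Say that a finite list $h=(h_1,h_2,\dots)$ of vectors in $\R^M$ \emph{serves} $y$ if $y$ is within Euclidean distance $1/16$ of $Z(h)$. The following lemma uses Maurey's sampling argument \cite{pisier} on dyadic blocks, as in entropy estimates for convex hulls \cite{ball}.

\begin{lemma}\label{lem:random}
Let $1\le p<2$ and $q<p^*$. There is $c_*>0$ such that the following holds for all large $M$ and all $K\ge1$. Let $\mathcal D$ be a family of at most $2^{KM/8}$ lists in $\R^M$, each satisfying
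\begin{equation}\label{eq:decay}
\norm{h_a}_2\le c_*(M^\alpha/a)^{1/q}\quad\text{for all }a.
\end{equation}
Then there are $y_1,\dots,y_K$ in the unit ball such that each list in $\mathcal D$ serves fewer than $K/4$ of them.
\end{lemma}

\begin{proof}
Put $\kappa=1/q-1/p^*>0$, so that $\kappa+1/2=\alpha/q$. Let $k=\lfloor c_1M\rfloor$, with $c_1$ chosen below. Fix a list, and let $\norm{w}_p\le1$.

For $j\ge0$, the coefficients $w_a$ with $2^jk<a\le2^{j+1}k$ have $\ell_1$ norm at most $(2^jk)^{1/p^*}$. The contribution of this block to $\sum_aw_ah_a$ therefore lies in the convex hull of at most $2^{j+1}k$ fixed vectors, each of norm at most
\[
R_j=c_*M^{\alpha/q}(2^jk)^{-\kappa}.
\]
Let $k_j=\lfloor2^{-j\kappa}k\rfloor$. Sampling $k_j$ times from the convex combination shows that some average of $k_j$ of these vectors is within $\sqrt2R_j(2^{-j\kappa}k)^{-1/2}$ of the contribution. If $k_j=0$, the zero vector satisfies the same bound. The number of possible averages is at most
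\[
\binom{2^{j+1}k+k_j}{k_j}\le\exp\bigl(C(j+1)2^{-j\kappa}k\bigr).
\]
Summing over $j$, the body $Z(h)$ lies within distance $Cc_*(M/k)^{\alpha/q}$ of a union of $e^{Ck}$ translates of the span of $h_1,\dots,h_k$. Choose $c_1$ so that $e^{Ck}17^k\le2^M$. Then choose $c_*$ so that this distance is at most $1/16$.

Every served point is now within $1/8$ of one of the translates. The projection of the unit ball onto a translate has a $1/8$-net of at most $17^k$ points. So the served points of the unit ball are covered by $2^M$ balls of radius $1/4$, and a uniformly random point of the ball is served with probability at most $2^{-M}$.

For independent uniform $y_1,\dots,y_K$, the probability that some list serves at least $K/4$ of them is at most $2^{KM/8}\,2^K\,2^{-KM/4}$. This is less than one for $M>8$.
\end{proof}

We use the same normalization in both parts of the proof. Given a two-layer network with $K$ outputs and $\gamma_{p,q}(W)\le\Gamma$, scale it so that $\norm{W_2}_{p,q}^q=K/2$. Order the hidden units by decreasing incoming norm $r_a$. Then
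\begin{equation}\label{eq:normal}
\text{at least $K/2$ rows of $W_2$ have }\norm{w_b}_p\le1,
\qquad r_a\le\Gamma\Bigl(\frac{2}{Ka}\Bigr)^{1/q}.
\end{equation}
Let $c_0\le1$ be a sufficiently small constant. Zero outputs and zero examples can always be appended to a sample without affecting its interpolation problem.

\subsection{Many Outputs}

We prove the bound $cm^\alpha$ for $K=\lfloor c_0m^\alpha\rfloor$, and hence for all larger $K$. Let $X$ be $1$-Euclidean. For any rows $y_1,\dots,y_K$ in the unit ball, (E2) provides the $2K$ units $[\pm y_b]_+$. So $\gamma^{2,\infty}_{p,q}(X,Y)\le4K^{2/q}$.

Suppose that an interpolant of width $n=\lfloor c_2K\rfloor\le K$ has norm at most $8K^{2/q}$. By \eqref{eq:normal} and (E1), its activations satisfy $\norm{h_a}_2\le32(K/a)^{1/q}$. Round every coordinate of every $h_a$, independently and without bias, to an adjacent multiple of $1/(16\sqrt m)$. The rounded vectors satisfy
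\[
\norm{\tilde h_a}_2\le33(K/a)^{1/q},\qquad\E\norm{\tilde h_a-h_a}_2^2\le1/1024.
\]
A row with $\norm{w_b}_p\le1$ also has $\norm{w_b}_2\le1$, so $\E\norm{y_b-\sum_aw_{ba}\tilde h_a}_2^2\le1/1024$. Thus $\tilde h$ serves $y_b$ with probability at least $3/4$. Some rounding therefore serves at least $K/4$ of the rows of $Y$.

Let $\mathcal D$ consist of all lists of $n$ points of the lattice $\mathbb Z^m/(16\sqrt m)$ with $\norm{\tilde h_a}_2\le33(K/a)^{1/q}$. This family does not depend on $Y$, and it satisfies \eqref{eq:decay} with $M=m$ when $c_0$ is small. Comparing volumes, a ball of radius $R\ge1$ contains at most $(CR)^m$ lattice points. Using $n!\ge(n/e)^n$,
\[
|\mathcal D|\le\prod_{a\le n}(CK/a)^m\le(CK/n)^{nm}\le2^{Km/8}
\]
when $c_2$ is small. For the labels given by Lemma~\ref{lem:random}, no such interpolant exists.

\subsection{Fewer Outputs}

It remains to treat $m^{\alpha/2}\le K\le c_0m^\alpha$. Let $t$ be the largest power of two with $t^\alpha K\le c_0m^\alpha$. Then $cmK^{-1/\alpha}\le t\le\sqrt m$. Put $m_0=\lfloor m/t\rfloor$, and let $x_1,\dots,x_{m_0}$ be $1$-Euclidean inputs. Our sample has $t$ groups of $m_0$ inputs,
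\[
(x_i/\sqrt t,\ t\,e_j),\qquad j\le t,\ i\le m_0,
\]
where $e_j$ is the $j$th standard basis vector of $\R^t$.

\paragraph{A wide interpolant.}
Let $\sigma_1,\dots,\sigma_t\in\{\pm1\}^t$ be the rows of a Hadamard matrix. Any $y\in\R^{t\times m_0}$ of Euclidean norm at most one can be written as
\[
y=\sum_{l\le t}\lambda_l\,\sigma_l\otimes v_l/\sqrt t,\qquad\norm{v_l}_2=1,\quad\norm{\lambda}_2\le1.
\]
Each $\sigma_l\otimes v_l/\sqrt t$ is a signed sum of the four arrays $[\pm\sigma_l]_+\otimes[\pm v_l]_+/\sqrt t$. Each of these is the activation of a unit of incoming norm at most $2$: use (E2) on the first part of the input, and put weight $-1/t$ on the coordinate of each group that should be switched off. So for any $K$ tasks in the unit ball,
\[
\gamma^{2,\infty}_{p,q}(X,Y)\le2(4tK)^{1/q}\cdot4t^{1/p-1/2}K^{1/q}\le32\,(t^\alpha K^2)^{1/q}.
\]

\paragraph{Narrow interpolants.}
Let $\Pi$ be the orthogonal projection that subtracts from each group its mean. Its range has dimension $M=t(m_0-1)\ge m/2$, and we will choose the tasks in the unit ball of this range. Suppose that an interpolant of width $n=\lfloor c_3Kt/\log m\rfloor$ has norm at most $64(t^\alpha K^2)^{1/q}$. By \eqref{eq:normal} and (E1), its $a$th unit has the form
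\[
h_a(j,i)=[v_i/\sqrt t+\tau_j]_+,\qquad
\tau\in\R^t,\quad\norm{v}_2\le C(t^\alpha K/a)^{1/q}.
\]
Let $F_a$ be the set of projections $\Pi h_a$ of all arrays of this form. Subtracting $[\tau_j]_+$ from group $j$ shows that $\norm{\Pi h_a}_2\le\norm{v}_2$. So every list in $F_1\times\dots\times F_n$ satisfies \eqref{eq:decay} when $c_0$ is small.

Clipping each $\tau_j$ to $[-\norm{v}_2,\norm{v}_2]$ leaves $\Pi h_a$ unchanged. Hence $F_a$ is the image, under a $2\sqrt m$-Lipschitz map, of a set of diameter at most $m^C$ in dimension $m_0+t\le2m/t$. Since $n\le m^C$, it contains a $1/(16n)$-net of size $\exp(C(m/t)\log m)$. Let $\mathcal D$ be the product of these nets. It does not depend on $Y$, and $|\mathcal D|\le2^{KM/8}$ when $c_3$ is small.

We have $y_b=\Pi y_b=\sum_aw_{ba}\Pi h_a$. If $\norm{w_b}_p\le1$, replacing each $\Pi h_a$ by its nearest net point moves this sum by at most $1/16$. Thus some list in $\mathcal D$ serves at least $K/2$ tasks. For the tasks given by Lemma~\ref{lem:random} this is impossible. The width must therefore exceed $n\ge c\,mK^{1-1/\alpha}/\log m$.\qed

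\end{document}
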